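# Efficient Active Learning of Halfspaces Needs a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close a polynomial-time active learner of halfspaces can come to the optimal label complexity of its pool. For $m$ points in dimension $d$, a greedy learner with unlimited time is within a factor $O(d\log m)$ of optimal. The polynomial-time learner of Gonen, Sabato and Shalev-Shwartz is within a factor $O(d\log(1/\gamma))$, where $\gamma$ is the margin of the target. They left open whether the margin-free guarantee can be attained efficiently.

We show that it cannot, under two well-studied average-case assumptions: the hardness of planted dense subhypergraph and of noisy 3XOR. For every $c$ and every $\epsilon>0$, no polynomial-time learner achieves the factor $(d\log m)^c\log^{1-\epsilon}(2/\gamma)$. The linear dependence on $\log(1/\gamma)$ is therefore essentially optimal, and its cause is purely computational. The same lower bound holds for the number of mistakes of an efficient online learner of halfspaces, even one that is given all the points in advance.

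## 1 Introduction

A pool-based active learner is given $m$ unlabeled points and must determine their labels while asking for few of them. For halfspaces, some pools force every learner to ask for all the labels (Dasgupta, 2005). A learner is therefore judged against $\mathrm{OPT}$, the smallest worst-case number of queries achievable on the given pool.

If running time is ignored, the problem is well understood. A pool in $\mathbb R^d$ has at most $m^d$ labelings by halfspaces. Splitting the surviving labelings as evenly as possible takes $O(d\log m)\cdot\mathrm{OPT}$ queries (Dasgupta, 2005; Golovin and Krause, 2011).

Gonen, Sabato and Shalev-Shwartz (2013) obtained a polynomial-time algorithm, ALuMA, by splitting the volume of the version space instead. It takes $O(d\log(2/\gamma))\cdot\mathrm{OPT}$ queries. The quantity $\log(1/\gamma)$ is governed by the numerical precision of the pool, and is not bounded by any function of $d$ and $m$. In their Section 2 they raise the question of a polynomial implementation of the margin-free method.

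There were reasons to expect a positive answer, at least with a factor $\mathrm{poly}(d,\log m)$. Forster transforms removed the dependence on precision from the sample complexity of efficient learning with Massart noise (Diakonikolas, Kane and Tzamos, 2021). They also removed it from the arithmetic complexity of PAC learning (Diakonikolas, Tzamos and Kane, 2023). With synthesized queries they give a learner that uses $\tilde O(d\log m)$ labels (Hopkins et al., 2020). Very recently, approximation schemes were found for counting no-broken-circuit bases (arXiv:2612.26431; arXiv:2612.28979), the problem that underlies counting the labelings of an unlabeled pool.

The known lower bounds do not address the question. Those of Dasgupta (2005) and of Diakonikolas, Kane and Ma (2024) are information-theoretic, so they bound the optimal learner as well. Gonen et al. show that the margin affects the volume-splitting rule, but say nothing about other algorithms. Hardness of approximating optimal decision trees (Laber and Nogueira, 2004) concerns explicitly listed classes, and stops at the logarithmic factor that greedy splitting attains.

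We give a negative answer, under average-case assumptions. We construct pools on which the dimension and $\mathrm{OPT}$ are at most $Q^{\epsilon}$ and $\log(2/\gamma)\le Q^{1+\epsilon}$, while every polynomial-time learner needs more than $Q$ labels. Here $\mathrm{OPT}$ is the worst case over *all* halfspaces.

The result also applies to online learning. On a known pool the halving algorithm makes $O(d\log m)$ mistakes (Littlestone, 1988). Polynomial-time cutting-plane learners make $O(d\log(2/\gamma))$ mistakes (see Maass and Turán, 1994). We show that this dependence on precision cannot be removed either.

We build on several earlier ideas. Blum (1994) separated PAC learning from mistake-bounded learning by a chain of cryptographic secrets, using a class designed for the purpose. Hiding true algebraic relations among decoys is the principle of the fuzzy vault of Juels and Sudan (2006). Combining noisy sparse equations with a hidden non-expanding set is due to Applebaum, Barak and Wigderson (2010). Daniely, Linial and Shalev-Shwartz (2014) based hardness of learning on random constraint problems. Our contribution is to carry out such a scheme with plain halfspaces, on a pool that is easy for an unbounded learner whatever the target.

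## 2 On the challenges in proving a lower bound for halfspaces

Consistency with a halfspace can be tested by linear programming, and the learner sees the entire pool. This leaves little room to hide anything. Two examples show the obstacles.

**Example 1.** Store $Q$ random bits as the binary digits of a threshold on the line. For each $i$, put in the pool the point whose label is the $i$th digit. That point lies within $2^{-i}$ of the threshold, so its position gives away all earlier digits. Using a new coordinate for each bit avoids this, but makes the dimension $Q$.

We will store many secrets in the digits of the same coordinates, and *encrypt* the positions of the points that read the later digits. A halfspace can only evaluate linear forms, so decryption must be linear in a key that is stored in the target. To save dimensions, the key must be much shorter than the message. We call such an encryption a *pad*.

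An active learner could go directly to the last key and find it by binary search. We prevent this with passwords.

**Example 2.** Store a number $p\in\{0,\dots,A-1\}$ in the target as $(Y,Y')=(p,p^2)$. The form $Y'-2aY+a^2$ takes the value $(p-a)^2$. If a large multiple of it is added to a query, the answer is positive unless $a=p$. But this is essentially Dasgupta's circle: certifying a target that matches no $a$ takes $A$ queries, so $\mathrm{OPT}$ is large too.

The main difficulty is to keep $\mathrm{OPT}$ small. We arrange that *every* target nearly annihilates some form in a public list, although for the planted target such a form is hard to find. Small perturbations of that form then provide informative queries, which keep $\mathrm{OPT}$ polynomial in $d$.

## 3 Definitions and Preliminaries

A pool is a set $X\subset\mathbb Z^d\setminus\{0\}$ of $m$ points. We identify a point $x$ with the linear form $w\mapsto\langle w,x\rangle$. A target is a vector $w$ at which none of these forms vanishes, and it labels $x$ by $\operatorname{sgn}\langle w,x\rangle$. (The convention $\operatorname{sgn}0=1$ gives the same results: after negating some points the pool lies in an open halfspace, and then no new labelings arise.)

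The targets with a given labeling form an open cone, called a *cell*. The margin $\gamma$ of a labeling is the maximum of $\min_x|\langle w,x\rangle|/\|x\|_2$ over unit vectors $w$ in its cell. $\mathrm{OPT}$ is the least depth of a decision tree that queries pool points and determines the labeling of every target.

A learner is *efficient* if it runs in time polynomial in the bit length of the pool. It may be randomized and non-uniform. It has *approximation factor* $\rho$ if, for every pool and target, with probability at least $2/3$ it outputs the correct labeling after at most $\rho\cdot\mathrm{OPT}$ queries. Logarithms are binary.

The following lemma is the standard teaching-set argument (Hegedüs, 1995).

**Lemma 3.** *Suppose that every cell has at most $F$ facets, where $F\ge d+1$. Given any $y\in\{\pm1\}^X$, one can verify $y$ or find a point where it errs, using $F$ queries and polynomial time. Moreover, $\mathrm{OPT}=O(Fd\log m)$.*

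*Proof.* If $y$ has a cell, query one point for each facet. Otherwise, by the theorems of Gordan and Carathéodory, some $d+1$ or fewer labels of $y$ are already inconsistent, and we query those points. Both sets can be found by linear programming. For the last claim, apply this repeatedly to the majority vote of the surviving labelings. Each error removes at least half of them. ∎

Let $\mathbf G(V)$ be the random 3-uniform hypergraph on $V$ vertices in which each triple is an edge independently with probability $V^{-7/4}$. In $\mathbf G(V,K)$, each vertex is first marked independently with probability $K/V$. Triples of marked vertices then have edge probability $K^{-1.9}$, and the other triples are as before.

Two sequences of distributions are *$\delta$-indistinguishable* if every family of polynomial-size circuits eventually has advantage at most $\delta$. We assume that the following hold for some constant $\eta>0$.

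**Assumption A (planted dense subhypergraph).** For every large enough integer $q$, the distributions $\mathbf G(K^q)$ and $\mathbf G(K^q,K)$ are $K^{-\eta}$-indistinguishable.

**Assumption B (noisy 3XOR).** Draw $G\sim\mathbf G(V)$ and a hidden uniform bit for each vertex. Label each edge by the XOR of its three bits, flipped independently with probability $V^{-\eta}$. The result is $V^{-\eta}$-indistinguishable from $G$ with uniform labels.

Decreasing $\eta$ weakens both assumptions, so we take $\eta\le1/10$.

Assumption A is an instance of the dense-versus-random conjecture (Bhaskara et al., 2010; Chlamtáč, Dinitz and Makarychev, 2017). The planted part has about $K^{1.1}$ edges and the host about $V^{1.25}$, which is well inside the regime that is hard for low-degree tests (Dhawan, Mao and Wein, 2023). Assumption B goes back to Feige (2002) and Alekhnovich (2003), and the known efficient attacks need about $V^{1.5}$ equations. Note that we use both conjectures with an inverse-polynomial advantage, of arbitrarily small exponent, rather than merely $o(1)$.

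## 4 Results for Efficient Active Learning

**Theorem 4.** *Suppose that Assumptions A and B hold, and fix $\epsilon\in(0,1)$. For an unbounded sequence of integers $Q$ there is a distribution over pools and targets with the following properties.*

1. *The pool has bit length $\mathrm{poly}(Q)$ and dimension $d\le Q^{\epsilon}$. The target satisfies $\log(2/\gamma)\le Q^{1+\epsilon}$.*
2. *With probability $1-o(1)$, every cell has at most $7d^5$ facets and $\mathrm{OPT}\le Q^{\epsilon}$.*
3. *Every efficient learner that makes at most $Q$ queries outputs the correct labeling with probability at most $\frac12+o(1)$.*

The proof is in Section 5. The assumptions are used only for the third item.

**Corollary 5.** *Under Assumptions A and B, for every $c>0$ and $\epsilon\in(0,1)$, no efficient learner has approximation factor $(d\log m)^c\log^{1-\epsilon}(2/\gamma)$.*

*Proof.* Apply Theorem 4 with $\epsilon'=\epsilon/(2c+3)$. With probability $2/3-o(1)$, such a learner would succeed within $Q^{2c\epsilon'+(1+\epsilon')(1-\epsilon)+\epsilon'}\le Q$ queries. ∎

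Some assumption is needed. If $\mathrm P=\mathrm{NP}$, the surviving labelings can be counted approximately in polynomial time (Stockmeyer, 1983), and the factor $O(d\log m)$ is attained efficiently.

## 5 The Hard Pools

Fix an integer $k$, and let $n$ tend to infinity through powers of $2^{100}$. The notations $O(\cdot)$ and $\mathrm{poly}(n)$ may depend on $k$, and inequalities are asserted for large $n$. Set
$$b=\lfloor n^{\eta/4}\rfloor,\qquad L=nb^k,\qquad N=n^{1.04},\qquad \mathbb T=2^{-L}\mathbb Z\cap[0,1).$$

### 5.1 Pads

A pad encrypts $N$ numbers of $L$ bits each. Decryption is linear in a key of only $n$ numbers, once a few symbols have been guessed. The following lemma is proved in Appendix B.

**Lemma 6.** *Under Assumptions A and B, there are a power of two $A=\mathrm{poly}(n)$ with $A\ge nL$ and a polynomial-time procedure as follows. From its coins alone, it produces symbols $\sigma\in\{0,\dots,A-1\}^{2n}$ and a key $s\in\mathbb T^n$. From its coins and a message $v\in\mathbb T^N$, it produces a public* table *of $N$ decision trees. Each tree reads $O(1)$ symbols, and each leaf holds a triple $U\subset[n]$ and a number $\beta\in\mathbb T$.*

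1. *With probability at least $1-L^{-2}$ the coins are* correct: *for all $v$ and $j$, the leaf of tree $j$ reached by $\sigma$ satisfies $\beta\equiv v_j+\sum_{u\in U}s_u\pmod 1$.*
2. *For every $v$, the table of $v$ is $n^{-\eta/2}$-indistinguishable from the table of $0$.*

Put $R=A^7$ and $C=A^8$.

### 5.2 Guards

A guard is a set of forms, one of which is small whenever a given quantity strays from a list of permitted values.

Let $\varphi$ be an affine form, let $\Lambda\subset\mathbb Z\cap[-R,R]$ be nonempty, and let $0<\delta\le2k$. Define $\mathrm{Guard}(\varphi,\Lambda,\delta)$ to consist of the forms $2^h(\varphi-\xi)$, for integers $h\ge0$ and $\xi\in2^{-h}\mathbb Z$ such that
$$|\xi|\le2R,\qquad \operatorname{dist}(\xi,\Lambda)\ge\tfrac34\delta,\qquad 3C\le2^h\operatorname{dist}(\xi,\Lambda)\le9C.$$
These conditions force $2^h\le12C/\delta$, and there are $O(|\Lambda|\,C\log(C/\delta))$ such forms.

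**Lemma 7.** *At any point, the following hold.*

1. *If $|\varphi|\le R$ and $\operatorname{dist}(\varphi,\Lambda)>\delta$, some form of the guard has absolute value at most $1$.*
2. *If $|\varphi-\lambda|\le\delta/2$ with $\lambda\in\Lambda$, every form of the guard has absolute value at least $C$. It is between $\frac13$ and $\frac53$ times $2^h(\lambda-\xi)$, and $2^h|\lambda-\xi|$ lies in $[3C,9C]$ or in $2^h[\frac12,3R]$.*
3. *If $|\varphi|\ge4R$, every form of the guard has absolute value at least $C$. It is between $\frac12$ and $\frac32$ times $2^h\varphi$.*

*Proof.* For (1), choose $h\ge0$ with $2^h\operatorname{dist}(\varphi,\Lambda)\in[4C,8C]$, and let $\xi$ be the multiple of $2^{-h}$ nearest to $\varphi$.

For (2), we have $|\varphi-\lambda|\le\frac23|\lambda-\xi|$. Either $|\lambda-\xi|\ge\frac12$, or $\lambda$ is the element of $\Lambda$ nearest to $\xi$.

For (3), we have $|\xi|\le|\varphi|/2$. Also $2^h\ge C/R$, because $\operatorname{dist}(\xi,\Lambda)\le3R$. ∎

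### 5.3 Locks

For $\ell=0,\dots,k$ we define a random *lock of level $\ell$*. It consists of a list $\mathcal F$ of affine forms on $\mathbb R^{D_\ell}$ and a planted point $\pi\in[0,\frac14]^{D_\ell}$, where
$$D_\ell=\ell b(5n+2)\le N.$$
Each form has $O(1)$ variables, integer linear coefficients, and a constant term in $2^{-L}\mathbb Z$. Its *norm*, the sum of the absolute values of all its coefficients, is at most $2^{W_\ell}$. Here
$$W_0=\log C,\qquad W_{\ell+1}=6(b+2)(W_\ell+2),$$
so $W_k=O(b^k\log n)\le L$. Every form is stored together with the choices that produced it.

The lock of level $0$ consists of the single form $0$. For level $\ell+1$, take $b$ independent locks $(\mathcal F_c,\pi_c)$ of level $\ell$, called the *children*, and write
$$W=W_\ell,\qquad \rho_c=2^{-c(W+2)},\qquad H=2^{(b+2)(W+2)}.$$

**Secrets.** For each child $c$, let $v_c$ be $\sum_{c'<c}\rho_{c'}\pi_{c'}$, rounded down to multiples of $2^{-L}$ and extended by zeros to length $N$. Encrypt $v_c$ with a fresh pad, obtaining a table, symbols $\sigma_1,\dots,\sigma_{2n}$ and a key $s$. Draw also an independent uniform *password* $\sigma_0\in\{0,\dots,A-1\}$. The *secret* of the child is $(\sigma_0,\dots,\sigma_{2n},s)$. We omit the index $c$ from these quantities and from the child's own variables.

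**Variables.** The children share one block $x\in\mathbb R^{D_\ell}$. Each child also has its own variables $y_u,y'_u$ for $0\le u\le2n$, and $z_u$ for $1\le u\le n$. Write $Y_u=4Ay_u$ and $Y'_u=4A^2y'_u$. The planted point $\pi$ is given by
$$x=\sum_c\rho_c\pi_c,\qquad Y_u=\sigma_u,\qquad Y'_u=\sigma_u^2,\qquad z_u=s_u/4.$$
Bounding the later terms of the sum and the rounding error, we get that at $\pi$
$$0\le\frac{x_j-v_{c,j}}{\rho_c}-\pi_{c,j}\le2^{-W-2}.\tag{1}$$

**Gates.** The *gate* of the guess "$\sigma_u=a$" is $\Gamma_{u,a}=Y'_u-2aY_u+a^2$. At $\pi$ it is $0$ if the guess is right, and lies in $[1,A^2]$ otherwise.

For a leaf $e$ of tree $j\le D_\ell$ in the child's table, let $\Gamma_e$ be the sum of the gates of the guesses that lead to $e$. If $e$ holds $(U,\beta)$, let
$$\omega_e=x_j+4\sum_{u\in U}z_u-\beta.$$
On the cube $[-1,1]^{D_{\ell+1}}$ we have $|\omega_e|\le14$. Put $\Lambda_0=\mathbb Z\cap[-14,14]$.

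**Lifted forms.** Choose $f\in\mathcal F_c$ and a password guess $p$. For each variable $j$ of $f$, choose a leaf $e_j$ of tree $j$ and an integer $\kappa_j\in\Lambda_0$. These choices define
$$g=H\Big(\Gamma_{0,p}+\sum_j\Gamma_{e_j}\Big)+f\Big(\big((\omega_{e_j}-\kappa_j)/\rho_c\big)_j\Big).\tag{2}$$
The second term has norm at most $28\cdot2^W/\rho_b\le H/2$. Let $\mathcal G_c$ be the list of all these forms, and let $\mathcal G_0=\{0\}$.

**The guards of child $c$.** Below, $a$ and $p$ range over $\{0,\dots,A-1\}$, and $u$ ranges over $\{0,\dots,2n\}$.

- *Reading.* For every $g\in\mathcal G_{c-1}$ and every $u$, take
$$\mathrm{Guard}\big(g+A^3Y_u,\ \{A^3a\}_a,\ 2k\big),\qquad \mathrm{Guard}\big(g+A^3(Y'_u+8A^2Y_u),\ \{A^3(a^2+8A^2a)\}_a,\ 2k\big).$$
- *Sharpening.* For all $p,u,a$, take $\mathrm{Guard}\big(4R(\Gamma_{0,p}+\Gamma_{u,a}),\ \{0\},\ H^{-3}\big)$.
- *Decoding.* For every $p$ and every leaf $e$ of a tree $j\le D_\ell$, take $\mathrm{Guard}\big(H(\Gamma_{0,p}+\Gamma_e)+\omega_e,\ \Lambda_0,\ \frac34\rho_c\big)$.

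The list $\mathcal F$ consists of the forms of all the guards of all the children, together with $\mathcal G_b$.

Every guarded form has norm at most $2H^2$, and every tolerance is at least $H^{-3}$. Hence all forms in $\mathcal F$ have norm at most $H^6=2^{W_{\ell+1}}$. The other stated properties are immediate by induction. Since forms have $O(1)$ variables, $\mathcal F$ has size $\mathrm{poly}(n)$. It is computable in polynomial time from the tables alone.

**Lemma 8 (covering).** *For any tables and any point of $[-1,1]^{D_\ell}$, some form of the lock of level $\ell$ has absolute value at most $\ell$ at that point.*

*Proof.* Level $0$ is trivial. Fix a point at level $\ell+1$. We may assume that no form of a guard has absolute value at most $1$. By Lemma 7(1), every guarded form with $|\varphi|\le R$ is then within its tolerance of its list.

We show by induction on $c$ that some $g\in\mathcal G_c$ has $|g|\le\ell+1$. This holds for $c=0$. Take such a form in $\mathcal G_{c-1}$.

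The corresponding reading guards have $|\varphi|\le R$. With $\delta'=3k/A^3$, they give, for each $u$, symbols $a$ and $a'$ such that
$$|Y_u-a|\le\delta',\qquad |Y'_u+8A^2Y_u-a'^2-8A^2a'|\le\delta'.$$
Since $|Y'_u|\le4A^2$, we get $8A^2|a-a'|\le5A^2+1$, so $a=a'$. Call this symbol $a_u$. Then
$$|\Gamma_{u,a_u}|\le(1+8A^2+2A)\delta'\le\tfrac18.$$

The sharpening guards with $p=a_0$ and $a=a_u$ therefore have $|\varphi|\le R$. Using first $u=0$ and then the other $u$, we obtain $|\Gamma_{u,a_u}|\le H^{-3}$ for all $u$.

Let $e_j$ be the leaf of tree $j$ reached by $(a_1,\dots,a_{2n})$. Its decoding guard with $p=a_0$ gives $\kappa_j\in\Lambda_0$ such that
$$|\omega_{e_j}-\kappa_j|\le\tfrac34\rho_c+O(H^{-2})\le\rho_c.$$
So the point $((\omega_{e_j}-\kappa_j)/\rho_c)_j$ lies in $[-1,1]^{D_\ell}$, and some $f\in\mathcal F_c$ has absolute value at most $\ell$ there. The form (2) with these choices has $|g|\le\ell+O(H^{-2})\le\ell+1$.

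The case $c=b$ proves the lemma. ∎

We next describe what a form reveals at $\pi$. The recursion defines a $b$-ary tree. Call its non-root vertices *nodes*, and number them $1,2,\dots$ in preorder. Each node has a secret and a table.

Each form carries a downward *path* from the root, with one password guess at each node on it:

- The form $0$ has the empty path.
- The path of (2) is $(c,p)$, followed by the path of $f$.
- A reading form has the path of its $g$.
- A sharpening or decoding form has the path $(c,p)$.

A form *reaches* a node of its path if its guesses at that node and at all earlier nodes of the path are right. Let $\operatorname{reach}(f)$ be the largest node reached, or $0$ if there is none.

**Lemma 9.** *There are $B_0=\mathrm{poly}(n)$ and sets $M(f)$ of $O(1)$ positive numbers, computable from the tables, with the following property. If all pads are correct, then every form $f$ of a lock of level $\ell$ is of one of two kinds.*

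- Open: *$|f(\pi)|\le\ell$, and $\operatorname{reach}(f)$ equals the number of nodes.*
- Closed: *$|f(\pi)|\ge C-\ell$, and $|f(\pi)|$ is within a factor $B_0$ of some $\mu\in M(f)$.*

*The kind of $f$, and for a closed form its sign and such a $\mu$, can be computed in polynomial time from the tables, $\operatorname{reach}(f)$, and the secrets of the nodes up to $\operatorname{reach}(f)+1$.*

We call the pair (sign, $\mu$) a *type* of $f$.

*Proof.* Level $0$ is trivial. In the induction step, we let $M$ collect the values of $\mu$ from all the cases below. Each level increases $B_0$ by a polynomial factor.

Consider first a lifted form $g\in\mathcal G_c$. If $p$ is wrong, or if $p$ is right and some $e_j$ is not the leaf reached by $\sigma$, then $g(\pi)\in[H/2,O(A^2H)]$. So $g$ is closed, of type $(+,H)$. The first case is recognized from $\operatorname{reach}(g)$, and the second from the secret of $c$.

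Otherwise the gates vanish. By correctness, $\omega_{e_j}(\pi)=\kappa_j^*+x_j-v_{c,j}$, where
$$\kappa_j^*=v_{c,j}+\sum_{u\in U}s_u-\beta\in\{0,1,2,3\}.$$
The message $v_c$ depends only on nodes preceding $c$, so $\kappa^*_j$ can be computed. Let $f_j$ be the linear coefficients of $f$. By (1),
$$\big|g(\pi)-f(\pi_c)-I/\rho_c\big|\le1,\qquad\text{where } I=\sum_jf_j(\kappa_j^*-\kappa_j)\in\mathbb Z.$$
If $I\ne0$, then $g$ is closed, of type $(\operatorname{sgn}I,|I|/\rho_c)$, because $1/\rho_c\ge4\cdot2^W\ge4C$. The integer $I$ belongs to a public set of size $O(1)$. If $I=0$, then $g$ inherits the kind and type of $f$. In particular, an open $g\in\mathcal G_c$ reaches the last node in the subtree of $c$.

It remains to show that every form of a guard of $c$ is closed, with a computable type.

Take a reading guard. If its $g$ is closed, then $\varphi(\pi)$ is within a factor $2$ of $g(\pi)$ and $|\varphi(\pi)|\ge4R$. Lemma 7(3) gives the type from that of $g$. If $g$ is open, then $c$ is node number $\operatorname{reach}(g)+1$. In that case $\varphi(\pi)$ is within $k$ of the element of the list determined by $\sigma_u$, and Lemma 7(2) applies.

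Take a sharpening or decoding guard. If one of its guesses is wrong, then $\varphi(\pi)\ge4R$, and $\varphi(\pi)$ is within a factor $O(A^2)$ of $R$ or of $H$, respectively. Lemma 7(3) applies. If all its guesses are right, Lemma 7(2) applies, with $\lambda=0$ for sharpening and, by (1), with $\lambda=\kappa_j^*$ for decoding. The secret of $c$ is needed only when $p$ is right. ∎

### 5.4 From a Lock to a Pool

Call a list $\mathcal T$ of linear forms on $\mathbb R^d$ *covering* if for every $w$ some $t\in\mathcal T$ has $|t(w)|\le\|w\|_\infty$. Suppose that its forms have norm at most $2^L$. Suppose also that for an integer $B$, each ordered pair $(t,t')$ is given a finite set $\mathcal L(t,t')\subset(0,1]$ such that
$$\text{for every }y\in[1,2^L]\text{ there is }\lambda\in\mathcal L(t,t')\text{ with }1/B\le\lambda y\le1.\tag{3}$$

Create $d^3+1$ *pencils* for each choice of $t,t'\in\mathcal T$, $\lambda\in\mathcal L(t,t')$ and a coordinate $i$. Let $S$ be three times the total number of pencils, and set
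$$\Theta=2d+5,\qquad \zeta=\frac1{16\Theta S^2B}.$$
Each pencil draws $\alpha,\alpha'$ and $d$ numbers $r_j$ uniformly from $\{1,1+\frac1S,\dots,2-\frac1S\}$. It also draws a shift $\xi$ uniformly from $\{0,\frac\zeta S,\dots,\frac{(S-1)\zeta}S\}$. All draws are independent. The pencil consists of the forms
$$g-\theta w_i,\qquad\text{where}\quad g=\alpha t+\alpha'\lambda t'+\sum_jr_jw_j,\quad \theta\in(\xi+\zeta\mathbb Z)\cap[-\Theta,\Theta].\tag{4}$$
We call these values $\theta$ its *thresholds*. The pool consists of the nonzero forms of all pencils and the $d$ coordinate forms. The following lemma is proved in Appendix A.

**Lemma 10.** *If $\mathcal T$ is covering and $S,B\le\mathrm{poly}(d)$, then with probability $1-o(1)$ every cell of this pool has at most $7d^5$ facets.*

Now take a lock $(\mathcal F,\pi)$ of level $k$. Add a homogenizing coordinate $w_0$ and one spare coordinate, so that $d=D_k+2$. Let $\mathcal T$ consist of the homogenizations of $f/k$ for $f\in\mathcal F$, together with the forms $Cw_0-aw_j$ for $j\ne0$ and integers $|a|\le C$.

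This list is covering. If $|w_0|=\|w\|_\infty$, use Lemma 8. If $|w_j|=\|w\|_\infty$ for some $j\ne0$, take $a$ nearest to $Cw_0/w_j$.

Let $w^*=(1,\pi,\chi)$, where the spare coordinate $\chi$ is uniform in $\{\frac18,\frac14\}$. The target is a sufficiently small generic perturbation of $w^*$ with all coordinates positive. Lemma 9 carries over to $\mathcal T$, with values and the sets $M$ divided by $k$. We declare each form $Cw_0-aw_j$ closed, with the empty path and type $(+,C)$.

Call $\lambda=2^{-h}$ *safe* for $(t,t')$ if
$$\lambda\mu'/\mu\notin[1/(8B_0^2),\,8B_0^2]\qquad\text{for all }\mu\in M(t),\ \mu'\in M(t').$$
At most $h_0=O(\log n)$ integers $h$ are unsafe. Let $\mathcal L(t,t')$ consist of the safe values with $0\le h\le L+h_0$. Then (3) holds with $B=2^{h_0+1}$.

This defines the pool, after clearing denominators. It is computed from the tables and fresh coins in polynomial time.

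**Lemma 11.** *Suppose that all pads are correct. If $t$ and $t'$ are closed, their types determine the label of every point (4).*

*Proof.* By safety, one of $|t(w^*)|$ and $\lambda|t'(w^*)|$ exceeds the other by a factor of more than $8$, and the types tell which. The larger is at least $C/(2k)$. The remaining terms of (4) total at most $2d+\Theta=o(C)$. So the label is the sign of the larger term. ∎

### 5.5 Proof of Theorem 4

Take $k\ge100/(\eta\epsilon)$ and $Q=\lfloor b^k/2\rfloor$, so that $Q^\epsilon\ge n^{14}$. The number $T$ of nodes satisfies $2Q\le T\le L$. Hence all pads are correct with probability $1-o(1)$.

**Items 1 and 2.** We have $n\le d\le n^2$. The pool has $\mathrm{poly}(n)$ points, with integer entries of $O(L)$ bits. If $y$ is the target's labeling, the polyhedron $\{w:y_x\langle w,x\rangle\ge1\text{ for all }x\}$ has a vertex. Cramer's rule then gives $\log(2/\gamma)=O(dL)\le n^4Q$. Lemmas 10 and 3 give the facet bound and $\mathrm{OPT}\le d^7\le Q^\epsilon$.

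**Item 3.** Say that a query (4) reaches a node if $t$ or $t'$ does. Coordinate queries reach no node and always have a positive label. Let $\tau_i$ be the time of the first query that reaches some node numbered at least $i$, and $\tau_i=\infty$ if there is none. Then $\tau_1\le\dots\le\tau_T$. We claim that, uniformly in $i<T$,
$$\Pr[\tau_i=\tau_{i+1}\le Q]=o(1).\tag{5}$$

Fix $i$. The *frontier* is the set of nodes greater than $i$ whose parent is the root or is at most $i$. These are the children of $i$ and the later siblings of $i$ and of its ancestors. There are at most $kb$ of them. A path contains at most one frontier node, and a path to a node greater than $i$ contains exactly one.

Run the learner with a simulated teacher that knows only the pool, the tables, and the secrets of nodes $1,\dots,i$. The teacher treats all password guesses at later nodes as wrong. It answers by Lemmas 9 and 11 if the query does not reach $i$, and arbitrarily if it does or if that computation fails.

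When all pads are correct, the simulated and real runs agree up to the moment at which query $\tau_i$ is asked. Let $E$ be the event that the path of some form in the $Q$ simulated queries guesses the password of a frontier node correctly. The probability in (5) is at most $\Pr[E]+o(1)$.

The secret of a node enters only the messages of later siblings of its strict ancestors. If the node is in the frontier, all of those are later nodes of the frontier.

Replace the messages of the frontier nodes by $0$, one at a time, from last to first. When a node's turn comes, its pad coins affect the simulated run only through its own table, and its message is independent of those coins. By Lemma 6(2), after fixing all other randomness, each replacement changes $\Pr[E]$ by at most $n^{-\eta/2}$. This holds uniformly in $i$ and in the node, since the distinguisher may be non-uniform.

After the last replacement, the frontier passwords are independent of the run. Therefore
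$$\Pr[E]\le kb\,n^{-\eta/2}+2Q/A=o(1),$$
which proves (5).

If $\tau_T\le Q$, then $\tau_i=\tau_{i+1}\le Q$ for at least $T-Q\ge T/2$ indices $i$. By (5) and Markov's inequality, $\Pr[\tau_T\le Q]=o(1)$. Open forms reach node $T$. So with probability $1-o(1)$ the learner's queries involve only closed forms, and by Lemma 11 its run is then the same for both values of $\chi$.

The two values of $\chi$ give different labelings. Indeed, by Lemma 8 some $t\in\mathcal T$ that does not involve $\chi$ has $|t(w^*)|\le1$. Take a pencil with $t'=t$ and coordinate $0$. The two values of $g(w^*)$ lie in $[-\Theta+1,\Theta-1]$ and differ by at least $\frac18>2\zeta$, so a threshold lies strictly between them.

The learner therefore succeeds with probability at most $\frac12+o(1)$. ∎

## 6 Other Models: Online Learning

An online learner receives points one at a time and predicts each label before seeing it. We give it the whole pool in advance, and allow time polynomial in the bit length of the pool and the number of rounds. Its predictions need not come from a halfspace.

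**Theorem 12.** *Under Assumptions A and B, for every $c>0$ and $\epsilon\in(0,1)$, no such learner makes at most $(d\log m)^c\log^{1-\epsilon}(2/\gamma)$ mistakes in expectation for every pool, every target and every sequence of pool points.*

*Proof.* Suppose that one does. Take the pools of Theorem 4 with parameter $\epsilon'=\epsilon/(2c+7)$. On these pools the mistake bound is at most $\mathcal M=Q^{2c\epsilon'+(1+\epsilon')(1-\epsilon)}$.

We build an active learner that maintains a sequence of labeled points, initially empty. For each pool point, it estimates by independent runs the probability that the online learner predicts $+1$ there after seeing the sequence. With probability $1-o(1)$, all estimates in the first $3\mathcal M+1$ rounds are accurate to within $\frac16$. It applies Lemma 3 to the labeling given by the estimated majorities. If that labeling is verified, it stops. Otherwise it appends the erroneous point, with its true label, to the sequence.

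The online learner errs on each appended point with probability at least $\frac13$. So the sequence never grows longer than $3\mathcal M$. The active learner thus succeeds with probability $1-o(1)$ using $7d^5(3\mathcal M+1)\le Q$ queries, contradicting Theorem 4. ∎

In particular, under the assumptions, the halving algorithm for halfspaces has no polynomial-time implementation, even with approximate majorities.

## 7 Discussion

For an unbounded learner, the price of not knowing the optimal strategy is at most $O(d\log m)$. Under Assumptions A and B, an efficient learner must pay a factor of nearly $\log(1/\gamma)$, and no polynomial in $d$ and $\log m$ can replace it. Measuring the version space by volume therefore gives essentially the best possible dependence on the margin.

Three questions remain. First, our result is conditional on two specific conjectures, and it would be good to derive it from a generic assumption such as one-way functions. Second, we do not determine the best dependence on $d$. This is the relevant question for data of fixed precision, since our pools use many more than $d$ bits per entry. Third, our gap exceeds every polynomial in $d\log m$, but we do not know whether it can be as large as $2^{d^{\Omega(1)}}$.

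## Appendix A. Proof of Lemma 10

We use the standard fact that $M$ linear forms on $\mathbb R^d$ have at most $(2M+1)^d$ sign patterns in $\{-,0,+\}^M$. For a pencil $g$ with data $(t,t',\lambda,i)$, define
$$\|z\|_g=\max\{|t(z)|,\ \lambda|t'(z)|,\ \|z\|_\infty\}.$$
Call the pencil *exceptional at* $z\neq0$ if $|g(z)-\theta z_i|<\|z\|_g/(2S)$ for some $\theta\in\{0,\Theta,-\Theta\}$.

**Step 1: with probability $1-o(1)$, at every $z\ne0$ at most $d^3$ pencils are exceptional.**

Fix $z$. One of the random coefficients of $g$ multiplies a number of absolute value $\|z\|_g$. Conditioning on the others shows that the pencil is exceptional with probability at most $3/S$. These events are independent, and their probabilities sum to at most $1$. So more than $d^3$ of them occur with probability at most $1/(d^3)!$.

Being exceptional depends only on the signs at $z$ of the forms $2S(g-\theta w_i)\pm\psi$, where $\psi$ is $t$, $\lambda t'$ or a coordinate. Over all pencils and all possible coefficients, there are $2^{O(d\log d)}$ such forms. A union bound over their $2^{O(d^2\log d)}$ sign patterns completes the step. Assume its conclusion from now on.

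**Step 2: cells are narrow.**

Let $P$ be a cell. Fix $w\in P$ and a coordinate $i$ with $\|w\|_\infty=|w_i|=1$, and take $t\in\mathcal T$ with $|t(w)|\le1$. The coordinate forms are in the pool, so every point of $P$ is a positive multiple of some $w+z\in P$ with $z_i=0$. Fix such a $z\ne0$.

Given $t'\in\mathcal T$, use (3) to choose $\lambda\in\mathcal L(t,t')$ with $\lambda\max\{1,|t'(w)|\}\in[1/B,1]$. Each of the $d^3+1$ pencils with data $(t,t',\lambda,i)$ has $|g(w)|\le\Theta-1$. Hence $g(w)/w_i$ and $g(w+z)/w_i$ lie between the same two consecutive thresholds, and $|g(z)|\le\zeta$.

One of these pencils is not exceptional at $z$. It follows that
$$\|z\|_\infty\le2S\zeta,\qquad |t'(z)|\le2SB\zeta\max\{1,|t'(w)|\}.$$
Since $t'$ was arbitrary, $\|z\|_g\le2SB\zeta\|w\|_g$ for *every* pencil $g$. If that pencil has coordinate $j$, then
$$|g(z)\pm\Theta z_j|\le2\Theta\|z\|_g\le\|w\|_g/(4S).$$
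So if the pencil is not exceptional at $w$, each of the forms $g\pm\Theta w_j$ has a constant nonzero sign on $\overline P\setminus\{0\}$.

Suppose that such a pencil contains a form defining a facet of $P$. At a nonzero point of that facet, $(g-\Theta w_j)(g+\Theta w_j)\le0$. The product is therefore negative throughout $\overline P\setminus\{0\}$. Hence $w_j$ does not vanish there, and the set
$$P_j=\{w'/w'_j:\ w'\in\overline P\setminus\{0\}\}$$
is a compact $(d-1)$-dimensional polytope with $g(P_j)\subset(-\Theta,\Theta)$. The interval $g(P_j)$ contains a threshold. We say that the pencil *touches* $P$.

**Step 3: with probability $1-o(1)$, for each $j$, every cell is touched by at most $3d^4$ pencils with coordinate $j$.**

Condition on all coefficients, so that only the shifts are random. All thresholds belong to the grid $\mathbb F=(\zeta/S)\mathbb Z\cap[-\Theta,\Theta]$, which has size $\mathrm{poly}(d)$ and contains $\pm\Theta$.

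The *pattern* of a simplex $\Delta\subset\{w_j=1\}$ with $d$ vertices records the signs of $g-\theta$ at its vertices, for all pencils with coordinate $j$ and all $\theta\in\mathbb F$. There are $2^{O(d^2\log d)}$ patterns.

A pattern determines which pencils have $g(\Delta)\subset(-\Theta,\Theta)$. For each of them, it determines the set $I_g$ of grid points in the interior of $g(\Delta)$. It also determines the last grid point not exceeding $\min g(\Delta)$. Let $J_g$ be the set of grid points within $d(|I_g|+1)+1$ steps of that point. Then $|J_g|\le3d(|I_g|+1)$.

For these pencils, define
$$Z_g=\begin{cases}0&\text{if a threshold lies in }I_g,\\ 1+\frac1{3d}&\text{if none lies in }I_g\text{ but one lies in }J_g,\\ 1&\text{otherwise.}\end{cases}$$
If $|I_g|\ge S$, then $Z_g=0$. Otherwise
$$\mathbb EZ_g\le1-\frac{|I_g|}S+\frac{|J_g|}{3dS}\le1+\frac1S.$$
By independence, $\mathbb E\prod_gZ_g\le2$. By Markov's inequality and a union bound, with probability $1-o(1)$ we have $\prod_gZ_g\le2^{d^3}$ for all $j$ and all patterns.

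Now let $P$ be touched by a pencil with coordinate $j$, and let $\Delta$ be a simplex of maximum volume in $P_j$. No pool form changes sign on $P$, so every $Z_g$ for the pattern of $\Delta$ is at least $1$.

By maximality, all points of $P_j$ have barycentric coordinates in $[-1,1]$ with respect to $\Delta$. The interval $g(\Delta)$ has length at most $|I_g|+1$ grid steps. Hence $g(P_j)\cap\mathbb F\subset J_g$, and every touching pencil has $Z_g=1+\frac1{3d}$. Since $(1+\frac1{3d})^{3d}\ge2$, there are at most $3d^4$ of them.

**Conclusion.** A pencil defines at most two facets of a cell, because its coordinate has constant sign on the cell. Counting coordinate forms, exceptional pencils and touching pencils, a cell has at most $d+2d^3+6d^5\le7d^5$ facets. ∎

## Appendix B. Proof of Lemma 6

Let $r$ and $q$ be large constants, chosen below. Put $K=n^{1.01}$, $V=K^q$ and $A=V/n$. Identify the vertices with pairs $(u,a)$, where $u\in[n]$ and $0\le a<A$, and call the vertices with a given $u$ a *part*.

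Put $h=1.95\log n$. Fix $rN$ disjoint *groups* of triples from $[n]$, each of size $2^h$ and identified with $\{0,1\}^h$. This is possible since $rN2^h=rn^{2.99}\le\binom n3$. Assign $r$ groups to each $j\in[N]$.

**The coins.**

1. Draw $G\sim\mathbf G(V,K)$. For $u\le n$, let $(u,\sigma_u)$ be the first marked vertex of part $u$, and call it *chosen*. If some part has no marked vertex, set these symbols arbitrarily and skip step 3.
2. Draw $G_0\sim\mathbf G(n)$ and uniform symbols $\sigma_{n+1},\dots,\sigma_{2n}$. The *word* of $u$ is the string of the last $h$ bits of $\sigma_{n+u}$. The *hint* $H_i\in\{0,1\}^h$ of group $i$ is the XOR of the words of the $i$th edge of $G_0$, or $0$ if there is no such edge. Obtain $\tilde H_i$ by flipping each bit of $H_i$ independently with probability $n^{-\eta}$.
3. For each group $i$, let $E_i\subset\{0,1\}^h$ be the set of its triples whose chosen vertices form an edge of $G$. Let $e_i$ be the first element of $E_i$, or $0$ if it is empty. Modify $G$ by replacing $E_i$ with $E_i\oplus e_i\oplus\tilde H_i$. If $E_i$ was nonempty, it now contains $\tilde H_i$.
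4. Draw a uniform $\hat s_x\in\mathbb T$ for each vertex $x$, and put $s_u=\hat s_{(u,\sigma_u)}$. For each edge $e$ of the modified graph, let
$$\beta_e=\sum_{x\in e}\hat s_x+\nu_e\bmod1,$$
where the $L$ bits of $\nu_e\in\mathbb T$ are independent, each equal to $1$ with probability $V^{-\eta}$.

**The table.** Tree $j$ goes through its $r$ groups in order. For each group it reads three words and computes the hint, which names a triple $U$. It then reads the symbols $\sigma_u$ for $u\in U$, which name a triple $e$ of vertices. At the first $e$ that is an edge of $G$, it outputs $(U,\ \beta_e+v_j\bmod1)$. If there is none, it outputs $(\{1,2,3\},0)$. The tree reads at most $6r$ symbols.

**Correctness.** A part has $n^{0.01}$ marked vertices in expectation. A set $E_i$ has expected size $n^{1.95}K^{-1.9}=n^{0.031}$. The graph $G_0$ has $\Theta(n^{1.25})$ edges in expectation. So, except with probability $\exp(-n^{\Omega(1)})$, every part has a marked vertex, every $E_i$ is nonempty, and $G_0$ has at least $rN$ edges.

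Except with probability $N(hn^{-\eta})^r$, every $j$ has a group with $\tilde H_i=H_i$. On input $\sigma$, every tree then selects an edge on chosen vertices. These selections are independent of the noise $\nu$. So, except with probability $NLV^{-\eta}$, all selected edges have $\nu_e=0$, and the coins are correct.

Since $L=\mathrm{poly}(n)$, large enough constants $r$ and $q$ make the total failure probability at most $L^{-2}$. They also ensure that $A\ge nL$, $A\ge2^h$ and $LV^{-\eta}\le n^{-\eta}$.

**Secrecy.** The table is computed from $v$ and $(G_0,G,\beta)$. We change the distribution of this triple in three steps.

First replace the strings $\tilde H_i$ by independent uniform strings, one bit position at a time. By Assumption B on $n$ vertices, this costs advantage at most $hn^{-\eta}+\exp(-n^{\Omega(1)})$. The shifts $e_i\oplus\tilde H_i$ are now uniform and independent of the original graph and its marks. Given the marks, the triples of chosen vertices are edges independently with equal probability. So the modified graph has law $\mathbf G(V,K)$ and is independent of $G_0$.

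Next replace $G$ by a sample from $\mathbf G(V)$. The numbers $\beta_e$ can be sampled from $G$ alone, so by Assumption A this costs at most $K^{-\eta}$.

Finally, regard $\mathbb T$ as $\mathbb Z/2^L\mathbb Z$, and replace the bits of the $\beta_e$ by uniform bits, from the most significant to the least. Suppose that only the lowest $l$ bits remain to be replaced. Write
$$\hat s_x\equiv s'_x+2^{l-1}s''_x,\qquad \nu_e\equiv\nu'_e+2^{l-1}\nu''_e\pmod{2^l},$$
where $0\le s'_x,\nu'_e<2^{l-1}$ and $s''_x,\nu''_e$ are bits. Then
$$\beta_e\equiv\Big(\sum_{x\in e}s'_x+\nu'_e\Big)+2^{l-1}\Big(\nu''_e\oplus\bigoplus_{x\in e}s''_x\Big)\pmod{2^l}.$$
A distinguisher can sample the first bracket by itself, and the second is a noisy 3XOR label. Replacing that label by a uniform bit makes the highest of the $l$ bits uniform and leaves the lower bits unchanged. By Assumption B, the $L$ replacements cost at most $LV^{-\eta}$ in total.

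The numbers $\beta_e$ are now independent and uniform. Different trees use disjoint sets of edges, because their groups are disjoint. So the law of the table no longer depends on $v$. Applying these steps to both $v$ and $0$ bounds the advantage by $O(n^{-\eta}\log n)\le n^{-\eta/2}$. ∎
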